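# Learning what to observe in Partially Observed Linear Contextual Bandits via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observed contextual bandits, each context is seen only through a sensing matrix, and regret is usually measured against a policy with the same handicap. In this work, the learner chooses the sensing matrix and competes with the policy that sees the entire context. With $N$ arms, this requires $N-1$ scalar measurements per round in general, even if the reward parameter is known. We prove that the same number suffices when the parameter is unknown. A polynomial-time Thompson sampling algorithm achieves regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ over $T\ge d^4$ rounds, for a $d$-dimensional parameter and adversarial contexts. It never reconstructs a context and learns from two numbers per round. For Gaussian contexts, we show that the optimal regret is linear with $N-2$ measurements, of order $\sqrt T$ up to logarithms with $N-1$, and poly-logarithmic with $N$. The method also yields a locally private algorithm in which each user sends two bits.

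## 1. Introduction

Contextual bandits model repeated decisions whose rewards depend on side information. Thompson sampling (Thompson, 1933) is a standard method for them: it draws a plausible parameter and acts as if the draw were true. For linear rewards and fully observed contexts, its regret is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ for any number of arms (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). The minimax rate is $d\sqrt T$ up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). These upper bounds rely on regressing rewards on the features of the chosen arms.

Often only a few linear measurements $y(t)=Ax(t)+\xi(t)$ of the context are available. Anonymous (2023), the starting point of this paper, studies Thompson sampling under a fixed matrix $A$. That work and Park & Faradonbeh (2024) give poly-logarithmic regret bounds against a policy that also sees only $y(t)$, and Kim et al. (2023) use a similar benchmark. As Park & Faradonbeh (2024) point out, regret against a policy that sees $x(t)$ is generally linear in this setting. Guarantees against that stronger benchmark include the accumulated filtering error (Zeng et al., 2024), or assume low-dimensional features that can be imputed (Dasarathy et al., 2026).

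The formulation of Anonymous (2023) shows that a decision needs only one predicted reward per arm. Hence, a sensor that measures the $N-1$ differences of expected rewards loses nothing. However, this sensor depends on the unknown parameter, which must be learned through the sensor itself. We ask whether this can be done with no spare measurement and no model for the contexts. Learner-chosen observations have been studied for regression (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012; Ito et al., 2018) and for feature selection in bandits (Bouneffouf et al., 2017). To our knowledge, no $\sqrt T$ guarantee was known for our question, even with two arms.

We answer it positively, with the order of the classical bound for fully observed Thompson sampling (Theorem 4.4). For two arms, one scalar measurement per round suffices in every dimension. We also show that the number of measurements and the dependence on $T$ are optimal, the latter up to logarithms (Theorem 4.6).

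The update is an online Newton step (Hazan et al., 2007) with Gaussian derivative estimates. This design and its potential-function analysis come from bandit convex optimization (Lattimore & György, 2023; Fokkema et al., 2024). Gaussian smoothing of a maximum of linear functions appears in Abernethy et al. (2014), and Abeille & Lazaric (2017) view the chosen arm as the gradient of that maximum. Convex bandit guarantees do not apply here, because the loss is a piecewise constant function of the sampled parameter. Our new ingredient is to randomize the *length* of the estimate. This produces an unbiased linear equation for the estimation error, although the features are never seen.

Privacy and communication are common reasons for withholding contexts. Hanna et al. (2022) use about $5d$ bits per context when the context distribution is unknown. Under local privacy, Zheng et al. (2020) obtain regret of order $T^{3/4}$. Chen & Rakhlin (2025) reach $d^{3/2}\sqrt T$ through a general minimax construction, and Chen et al. (2025) give efficient $\sqrt T$ algorithms for stochastic contexts. Corollary 4.5 attains $d^{3/2}\sqrt T$, up to logarithms, in polynomial time for adversarial contexts, with two bits per round.

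Section 2 states the model, Section 3 the algorithm, and Section 4 the results. All proofs are in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_W$ for the orthogonal projection onto $W$. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

## 2. Problem Formulation

There are $N\ge2$ arms. The reward of arm $i$ at time $t$ is

$$r_i(t)=x(t)^\top J_i\mu_*+\varepsilon_i(t), \tag{1}$$

where the context $x(t)\in\mathbb R^{d_x}$ is hidden, the matrices $J_i\in\mathbb R^{d_x\times d}$ are known, and $\mu_*\in\mathbb R^d$ is unknown. This is the reward model of Anonymous (2023). Suitable block matrices $J_i$ give shared or arm-specific contexts and parameters.

Each round has three steps.

1. The environment fixes $x(t)$ and a sensor error $\xi(t)$, without revealing them. Both may depend on $\mu_*$ and on all previous rounds.
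2. The learner chooses $A(t)\in\mathbb R^{d_y\times d_x}$, using its past observations and fresh randomness, and observes
$$y(t)=A(t)x(t)+\xi(t). \tag{2}$$
3. The learner selects an arm $a(t)$ and receives $r_{a(t)}(t)$.

The benchmark knows both $\mu_*$ and $x(t)$:

$$\mathrm{Regret}(T)=\sum_{t=1}^T \mathrm{reg}(t),\qquad \mathrm{reg}(t)=\max_i\, x(t)^\top (J_i-J_{a(t)})\mu_* .$$

Call a random variable $Z$ an *$R$-noise* if $\mathbb EZ=0$ and $(\mathbb E|Z|^q)^{1/q}\le R\sqrt q$ for all $q\ge2$. This is the moment form of sub-Gaussianity.

**Assumption 2.1.** We have $\|\mu_*\|\le1$, $\|J_i^\top x(t)\|\le1$ and $\|\xi(t)\|_\infty\le1$. Conditionally on everything that precedes the reward, $\varepsilon_{a(t)}(t)$ is an $R$-noise for a known $R\ge1$.

No margin, diversity, or independence condition is placed on the contexts. Sub-Gaussian contexts can be handled by truncation, as in Section A.6.

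## 3. Reinforcement Learning Policy

Fix a horizon $T$ and $\delta\in(0,1)$. For a sufficiently small absolute constant $c\in(0,1]$, set

$$L=\log\frac{10T}{\delta},\qquad \tau=\frac1{\sqrt{8L}},\qquad \beta=\frac{c}{RL^2\sqrt{dT}}. \tag{3}$$

The algorithm maintains an estimate $\widehat\mu(t)$ and a positive definite matrix $B(t)$. It draws independent $g(t)\sim\mathcal N(0,I_d)$ and $\gamma(t)\sim\mathcal N(0,1)$, and forms

$$\widetilde\mu(t)=\kappa(t)\widehat\mu(t)+B(t)^{-1/2}g(t),\qquad \kappa(t)=1+\tau\gamma(t). \tag{4}$$

As in other frequentist versions of Thompson sampling, this Gaussian law is not an exact posterior. Its variance along $\widehat\mu(t)$ stays large. This costs little, because positive rescaling of a parameter does not change its ranking of the arms.

The sensor is the one that would be lossless if $\widetilde\mu(t)$ were true:

$$\text{row } i \text{ of } A(t)=\big((J_i-J_N)\widetilde\mu(t)\big)^\top,\qquad i=1,\dots,N-1. \tag{5}$$

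With $y_N(t):=0$, the algorithm selects an arm with the largest measurement. We call $v(t)=\max_{i\le N} y_i(t)$ the *score*.

The update uses only the two *reports* $\bar v(t)=v(t)$ and $\bar r(t)=r_{a(t)}(t)$. Define

$$\widehat H(t)=\bar v(t)\big(g(t)g(t)^\top-I\big),\qquad \widehat s(t)=\Big(\bar r(t)-\frac{\gamma(t)}{\tau}\bar v(t)\Big)g(t), \tag{6}$$

and

$$\begin{aligned}B(t+1)&=B(t)^{1/2}\big(I+\beta\widehat H(t)\big)B(t)^{1/2},\\ \widehat\mu(t+1)&=\widehat\mu(t)+\beta B(t+1)^{-1}B(t)^{1/2}\widehat s(t).\end{aligned} \tag{7}$$

**Algorithm 1: Thompson sampling with sampled sensors**

Set $B(1)=I/1600$ and $\widehat\mu(1)=0$. For $t=1,\dots,T$:

1. Sample $\widetilde\mu(t)$ by (4) and set $A(t)$ by (5).
2. Observe $y(t)$ and select $a(t)=\arg\max_{i\le N}y_i(t)$, breaking ties by index.
3. Receive the reward and compute (6).
4. If $\|\beta\widehat H(t)\|\le1/2$, update by (7). Otherwise leave $B$ and $\widehat\mu$ unchanged.

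The last rule keeps $B(t)$ positive definite. Apart from forming $A(t)$ and comparing the measurements, a round takes $\mathcal O(d^3)$ operations.

Let $\mathscr F_{t-1}$ be generated by the first $t-1$ rounds, together with $x(t)$, $\xi(t)$ and any randomness used to produce them. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$. The pair $(g(t),\gamma(t))$ is independent of $\mathscr F_{t-1}$.

The analysis also allows randomized reports. It requires only that $\bar v(t)-v(t)$ and $\bar r(t)-x(t)^\top J_{a(t)}\mu_*$ be $R$-noises given $\mathscr F_{t-1}$, $g(t)$ and $\gamma(t)$.

## 4. Results

### 4.1. Results for the general setting

Throughout this subsection, Algorithm 1 runs under Assumption 2.1. The analysis uses the following quantities, which the learner does not observe:

$$\phi_i(t)=(J_i-J_N)^\top x(t),\qquad \psi_i(t)=B(t)^{-1/2}\phi_i(t),\qquad e(t)=B(t)^{1/2}\big(\mu_*-\widehat\mu(t)\big),$$

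$$H(t)=\mathbb E_t\widehat H(t),\qquad h(t)=\operatorname{tr}H(t),\qquad w(t)=\mathbb E_t\max_i\psi_i(t)^\top g(t).$$

The first result replaces the normal equations of least squares.

**Proposition 4.1.** *The matrix $H(t)$ is positive semidefinite, and*

$$H(t)=\mathbb E_t\big[g(t)\psi_{a(t)}(t)^\top\big],\qquad \mathbb E_t\,\widehat s(t)=H(t)e(t).$$

Thus $h(t)$ measures how fast the sampling distribution contracts. The next result shows that regret, beyond that caused by sensor errors, forces such contraction.

**Proposition 4.2.** *If $\|e(t)\|\le1/20$, then*

$$\mathbb E_t\,\mathrm{reg}(t)\le9h(t)+4\|\xi(t)\|_\infty+4e^{-L},\qquad w(t)\le16+4h(t).$$

The following theorem verifies the accuracy condition and bounds the total contraction.

**Theorem 4.3.** *Let $T\ge\max(d^4,d^3L^6)$. With probability at least $1-0.9\delta$,*

$$\max_{t\le T}\|e(t)\|\le\frac1{20},\qquad \sum_{t=1}^Th(t)\le\frac{CdL}{\beta}.$$

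Combining these statements gives the main result.

**Theorem 4.4.** *Let $T\ge d^4$. Algorithm 1 takes $N-1$ measurements per round, and with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le CR\,d^{3/2}\sqrt T\,\log^3\frac{10T}{\delta}+4\sum_{t=1}^T\|\xi(t)\|_\infty .$$

The bound has no further dependence on $N$ or $d_x$. Sensor errors may be biased and adversarial, and their effect is not amplified by the dimension. For $T<d^4$, running the algorithm with horizon $d^4$ replaces the first term by $\widetilde{\mathcal O}(Rd^{7/2})$.

### 4.2. Regret upper bound under local privacy

Suppose that each context belongs to a user, who receives $\widetilde\mu(t)$ and $B(t)$, selects the arm locally, and sends back a message. The protocol is *$\alpha$-locally private* if changing the user's context and rewards changes the probability of any message by a factor of at most $e^\alpha$.

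**Corollary 4.5.** *Suppose that Assumption 2.1 holds, $\xi(t)=0$, and rewards lie in $[-1,1]$. For $\alpha\in(0,1]$ and $T\ge d^4$, there is a polynomial-time, $\alpha$-locally private protocol with two-bit messages such that, with probability at least $1-2\delta$,*

$$\mathrm{Regret}(T)\le C\alpha^{-1}d^{3/2}\sqrt T\,L^{7/2}.$$

### 4.3. Regret bounds for different numbers of measurements

We now consider a shared context and arm-specific parameters:

$$r_i(t)=x(t)^\top\mu_i+\varepsilon_i(t),\qquad x(t)\sim\mathcal N(0,I/d_x),\qquad \varepsilon_i(t)\sim\mathcal N(0,1).$$

All these variables are independent, $\xi(t)=0$, and $d_x\ge N$. Let $\mathcal M$ be the set of $\mu_*=(\mu_1,\dots,\mu_N)$ for which $\mu_N=0$ and $\mu_1,\dots,\mu_{N-1}$ are orthogonal with length $N^{-1/2}$. Define

$$\mathcal R_k(T)=\inf\ \sup_{\mu_*\in\mathcal M}\mathbb E\,\mathrm{Regret}(T),$$

where the infimum is over policies with $d_y=k$.

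**Theorem 4.6.** *Let $T\ge(Nd_x)^4$. There are positive constants $c_N$ and $C_{N,d_x}$, depending only on their subscripts, such that:*

1. *$\mathcal R_k(T)\ge c_NT/\sqrt{d_x}$ for $k\le N-2$, even if $\mu_*$ is known.*
2. *$c_N(d_x-N+1)\sqrt T\le\mathcal R_{N-1}(T)\le C(Nd_x)^{3/2}\sqrt T\log^{7/2}T$.*
3. *$\mathcal R_N(T)\le C_{N,d_x}\log^2T$.*

These instances have a known context distribution, satisfy the usual margin condition, and make every arm optimal with positive probability. The $\sqrt T$ cost in part 2 therefore comes from learning the sensor. Without a spare measurement, the learner must tilt the sensor to discover unseen directions, and tilting it costs reward.

## 5. Conclusion

A learner that controls its sensing matrix needs no more measurements than a decision-maker who knows the parameter. With that minimal number, Thompson sampling retains its classical $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ guarantee against the fully informed policy.

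For fixed $N$, our upper and lower bounds differ by $\sqrt d$ and logarithmic factors, and we have not closed this gap. The algorithm also needs the freedom to implement (5). Restricted sensors, such as those that read only individual coordinates, are not covered.

## A. Appendix

We omit $t$ within a round, set $\xi_N=0$, and write $|Z|_q=(\mathbb E_t|Z|^q)^{1/q}$. Note that $\|\phi_i\|\le2$ and $\phi_N=\psi_N=0$. With $m_i=\kappa\phi_i^\top\mu_*+\xi_i$, the score is

$$v=G(g,\gamma):=\max_i\big\{\kappa\phi_i^\top\widehat\mu+\psi_i^\top g+\xi_i\big\}=\max_i\big\{m_i+\psi_i^\top(g-\kappa e)\big\}. \tag{8}$$

The selected arm $a$ attains both maxima.

### A.1. Proof of Proposition 4.1

The function $G$ is convex and piecewise affine. Almost everywhere,

$$\nabla_gG=\psi_a,\qquad \partial_\gamma G=\tau\phi_a^\top\widehat\mu .$$

The errors in the reports are conditionally centered, so they do not affect the expectations below. Gaussian integration by parts in $g$ gives

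$$H_\gamma:=\mathbb E_t\big[(gg^\top-I)G\mid\gamma\big]=\mathbb E_t\big[g\psi_a^\top\mid\gamma\big].$$

The first expression is symmetric. For a unit vector $u$, we have $u^\top H_\gamma u=\mathbb E_t[(u^\top g)\,\partial_uG\mid\gamma]$. This is nonnegative, because $\partial_uG$ is nondecreasing in $u^\top g$ when the orthogonal component of $g$ is fixed. Hence $H_\gamma\succeq0$, and averaging over $\gamma$ proves the claims about $H$.

Integration by parts in $\gamma$ gives $\mathbb E_t[g\gamma G]/\tau=\mathbb E_t[g\phi_a^\top\widehat\mu]$. The mean reward is $x^\top J_N\mu_*+\phi_a^\top\mu_*$. Its first term is $\mathscr F_{t-1}$-measurable, so its product with $g$ has mean zero. Therefore

$$\mathbb E_t\widehat s=\mathbb E_t\big[g\phi_a^\top(\mu_*-\widehat\mu)\big]=\mathbb E_t\big[g\psi_a^\top\big]e=He. \qquad\square$$

### A.2. Proof of Proposition 4.2

**Lemma A.1.** *We have $\max_i\|\psi_i\|\le\sqrt{2\pi}\,w$ and $w\le2\sqrt{\operatorname{tr}B^{-1}}$. If $\|e\|\le1/20$, then $|v|_q\le C\sqrt q\,(1+w)$ for all $q\ge2$.*

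*Proof.* Let $W(g)=\max_i\psi_i^\top g$. Since $\psi_N=0$,

$$(\psi_i^\top g)_+\le W(g)\le2\|B^{-1/2}g\|.$$

Taking expectations proves the first two claims. In particular, $W$ is $\sqrt{2\pi}w$-Lipschitz with mean $w$, so Gaussian concentration gives $|W|_q\le C\sqrt q\,w$. By (8),

$$0\le v\le2|\kappa|+1+W(g)+\sqrt{2\pi}\,w\,|\kappa|\,\|e\|.$$

The last claim follows from $|\kappa|_q\le C\sqrt q$. $\square$

By (3), $\kappa\in[1/2,3/2]$ except with probability $2e^{-L}\le1/2$. Fix a value of $\gamma$ with $\kappa$ in this interval, and take expectations over $g$ only. Put $z=\kappa e$, so that $\|z\|\le3/40$, and let $h_\gamma=\operatorname{tr}H_\gamma=\mathbb E\,\psi_a^\top g$.

By (8), $\max_im_i=G(z)$ and $m_a=G(g)-\psi_a^\top(g-z)$. Thus

$$\mathbb E\big[\max_im_i-m_a\big]=h_\gamma+\big\{G(z)-\mathbb EG(g)-z^\top\mathbb E\psi_a\big\}. \tag{9}$$

Write $z=\|z\|u$ with $u$ a unit vector, and define the convex function

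$$f(s)=\mathbb E\,G\big(su+(I-uu^\top)g\big).$$

Let $f'$ be its right derivative, and let $\zeta,\zeta'$ be independent standard normals. Jensen's inequality gives $G(z)\le f(\|z\|)$ and $\mathbb EG(g)=\mathbb Ef(\zeta)\ge f(0)$. Also, $u^\top\mathbb E\psi_a=\mathbb Ef'(\zeta)$. Since $\|z\|\le1$, the braces in (9) are at most

$$\|z\|\big(f'(1)-\mathbb Ef'(\zeta)\big).$$

On the other hand,

$$\begin{aligned}h_\gamma\ge u^\top H_\gamma u=\mathbb E[\zeta f'(\zeta)]&=\mathbb E\big[(\zeta-\zeta')(f'(\zeta)-f'(\zeta'))\mathbf 1\{\zeta>\zeta'\}\big]\\&\ge\mathbb P(\zeta\ge2)\,\mathbb E\big(f'(1)-f'(\zeta')\big)_+ .\end{aligned}$$

The last step restricts a nonnegative integrand to $\{\zeta\ge2,\ \zeta'\le1\}$. As $\mathbb P(\zeta\ge2)\ge1/44$, the right side of (9) is at most $4.3h_\gamma$.

Now $\kappa\cdot\mathrm{reg}\le\max_im_i-m_a+2\|\xi\|_\infty$. Hence the expected regret given $\gamma$ is at most $9h_\gamma+4\|\xi\|_\infty$. For the remaining values of $\gamma$, use $\mathrm{reg}\le2$ and $h_\gamma\ge0$. Averaging proves the first inequality.

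For the second, note that $|m_i|\le4$ when $\kappa\in[1/2,3/2]$. Since $a$ attains the maximum in (8), Lemma A.1 gives

$$\psi_a^\top g\ge W(g)-8-2\|z\|\max_i\|\psi_i\|\ge W(g)-8-w/2 .$$

So $h_\gamma\ge w/2-8$ with probability at least $1/2$, and $h_\gamma\ge0$ always. Therefore $h\ge w/4-4$. $\square$

### A.3. Proof of Theorem 4.3

We use Freedman's inequality (Freedman, 1975). If martingale differences satisfy $|Z_t|\le b$ and $\sum_t\mathbb E_tZ_t^2\le V$, then

$$\mathbb P\Big(\max_n\sum_{t\le n}Z_t\ge s\Big)\le\exp\Big(-\frac{s^2}{2(V+bs)}\Big).$$

**Lemma A.2.** *Let $Y_t$ be $\mathscr F_t$-measurable, with $|Y_t|_q\le q^3\sigma$ for all $q\ge2$ and a deterministic $\sigma$. With probability at least $1-(T+1)e^{-L}$,*

$$\sum_{t\le n}(Y_t-\mathbb E_tY_t)\le C\sigma\big(\sqrt{TL}+L^4\big)\quad\text{for all } n\le T.$$

*Proof.* Let $Y_t'=Y_t\mathbf 1\{|Y_t|\le 3L^3\sigma\}$. Markov's inequality with $q=L$ shows that $Y_t'\ne Y_t$ has conditional probability at most $e^{-L}$. By Cauchy–Schwarz,

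$$|\mathbb E_t(Y_t-Y_t')|\le8\sigma e^{-L/2}\le8\sigma/\sqrt T.$$

Apply Freedman's inequality to $Y_t'-\mathbb E_tY_t'$, with $b=6L^3\sigma$ and $V=64T\sigma^2$. $\square$

In the rest of this subsection, the constants $C$ do not depend on $c$. The conditions on $T$ imply

$$\beta R\le\frac{c}{d^2L^5},\qquad \beta d^{5/2}L^2\le c,\qquad \sqrt T\ge L^3. \tag{10}$$

Call round $t$ *regular* if $\|e(t)\|\le1/20$ and $\operatorname{tr}B(t)^{-1}\le3200d$. This event belongs to $\mathscr F_{t-1}$, and round 1 is regular.

Put $\omega=R+w$. In a regular round, Lemma A.1 gives $w\le C\sqrt d$. Proposition 4.2 gives either $w\le32$ or $w\le8h$. Hence

$$\omega\le CR\sqrt d,\qquad \omega^2\le C\big(R^2+\sqrt d\,h\big). \tag{11}$$

**Step 1: four potentials.** Set $M_2=B^{-1}/d$, $M_3=I/d$ and $M_4=B/(T^2+\operatorname{tr}B)$. Whenever the update (7) is performed,

$$\Phi_j(t+1)-\Phi_j(t)\le Y_j:=\beta U_j+\beta^2V_j, \tag{12}$$

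where the terms are as follows.

| $j$ | $\Phi_j$ | $U_j$ | $V_j$ |
|---|---|---|---|
| 1 | $e^\top e$ | $e^\top\widehat He-2e^\top\widehat s$ | $2\widehat s^\top\widehat s$ |
| 2 | $d^{-1}\operatorname{tr}B^{-1}$ | $-\operatorname{tr}(M_2\widehat H)$ | $2\operatorname{tr}(M_2\widehat H^2)$ |
| 3 | $-d^{-1}\log\det B$ | $-\operatorname{tr}(M_3\widehat H)$ | $\operatorname{tr}(M_3\widehat H^2)$ |
| 4 | $\log(T^2+\operatorname{tr}B)$ | $\operatorname{tr}(M_4\widehat H)$ | $0$ |

For $j=1$, expanding (7) gives

$$\|e(t+1)\|^2=e^\top(I+\beta\widehat H)e-2\beta e^\top\widehat s+\beta^2\widehat s^\top(I+\beta\widehat H)^{-1}\widehat s,$$

and $(I+\beta\widehat H)^{-1}\preceq2I$. For $j=2,3$, apply $(1+s)^{-1}\le1-s+2s^2$ and $\log(1+s)\ge s-s^2$ to the eigenvalues of $\beta\widehat H$, which lie in $[-1/2,1/2]$. For $j=4$, use $\log(1+s)\le s$.

The variables $U_j,V_j$ are defined whether or not the update is performed. Proposition 4.1 gives

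$$\mathbb E_tU_1=-e^\top He\le0,\qquad \mathbb E_tU_2\le0,\qquad \mathbb E_tU_3=-\frac hd,\qquad \mathbb E_tU_4\le\frac1T. \tag{13}$$

The last bound holds because

$$\operatorname{tr}(BH)=\mathbb E_t\,\phi_a^\top B^{1/2}g\le2\sqrt{\operatorname{tr}B}\le(T^2+\operatorname{tr}B)/T.$$

**Step 2: moments in a regular round.** By Lemma A.1 and Hölder's inequality,

$$|\bar v|_q\le C\sqrt q\,\omega,\qquad |\bar r-\gamma\bar v/\tau|_q\le Cq\sqrt L\,\omega .$$

For every $\mathscr F_{t-1}$-measurable $M\succeq0$, we have $|g^\top Mg|_q\le Cq\operatorname{tr}M$ and

$$\operatorname{tr}(M\widehat H)=\bar v\,(g^\top Mg-\operatorname{tr}M),\qquad 0\le\operatorname{tr}(M\widehat H^2)\le\bar v^2\big(\|g\|^2g^\top Mg+\operatorname{tr}M\big).$$

Each of $ee^\top,M_2,M_3,M_4$ has trace at most $3200$. Hölder's inequality therefore gives, for all four $j$,

$$|U_j|_q\le Cq^{3/2}\sqrt L\,\omega,\qquad |V_j|_q\le Cq^3dL\,\omega^2 .$$

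Together with (3), (10) and (11), this yields

$$|Y_j|_q\le Cq^3\beta R\sqrt{dL}=\frac{Ccq^3}{L^{3/2}\sqrt T}, \tag{14}$$

$$\beta^2\mathbb E_tV_j\le C\beta^2dL\big(R^2+\sqrt d\,h\big)\le Cc\Big(\frac1T+\frac{\beta h}{dL}\Big). \tag{15}$$

Moreover, $\|\beta\widehat H\|\le\beta|\bar v|(1+\|g\|^2)$. The norm $|\cdot|_L$ of the right side is at most $C\beta R(dL)^{3/2}\le Cc$. For small $c$, Markov's inequality shows that a regular round skips its update with conditional probability at most $e^{-L}$.

**Step 3: induction.** For each $j$, apply Lemma A.2 to $Y_j(t)\mathbf 1\{t\text{ is regular}\}$. By (10) and (14), its deviation bound is at most $Cc$. Consider the event on which these four bounds hold and no regular round skips its update. Its complement has probability at most $(5T+4)e^{-L}\le0.9\delta$.

Work on this event, and suppose that rounds $1,\dots,n$ are regular. Put $S_n=(\beta/d)\sum_{t\le n}h(t)$. Summing (12) and using (13) and (15) gives

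$$\begin{aligned}\Phi_4(n+1)&\le\Phi_4(1)+\beta+Cc\le CL,\\ \Phi_3(n+1)&\le\log1600-S_n+Cc(1+S_n/L),\\ \Phi_j(n+1)&\le\Phi_j(1)+Cc(1+S_n/L),\qquad j=1,2.\end{aligned}$$

The arithmetic–geometric mean inequality gives $-\Phi_3\le\Phi_4$. For small $c$, the first two lines thus imply $S_n\le CL$. The third line then shows that $\Phi_1$ and $\Phi_2$ have increased by at most $Cc$, which is below $1/1600$ for small $c$.

Since $\Phi_1(1)\le1/1600$ and $\Phi_2(1)=1600$, round $n+1$ is regular. By induction, all rounds are regular and $S_T\le CL$. $\square$

### A.4. Proof of Theorem 4.4

If $T<d^3L^6$, the claim follows from $\mathrm{Regret}(T)\le2T$. Otherwise Theorem 4.3 applies. Since $\mathrm{reg}(t)\in[0,2]$, the Azuma–Hoeffding inequality gives

$$\mathrm{Regret}(T)\le\sum_t\mathbb E_t\,\mathrm{reg}(t)+\sqrt{2TL}$$

except with probability $e^{-L}\le0.1\delta$. When both events hold, Proposition 4.2 yields

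$$\mathrm{Regret}(T)\le\frac{CdL}{\beta}+4\sum_t\|\xi(t)\|_\infty+1+\sqrt{2TL}.$$

Substituting (3) completes the proof. $\square$

### A.5. Proof of Corollary 4.5

The user first estimates $w(t)$ by the average $\widehat w$ of $\lceil CL\rceil$ fresh independent copies of $\max_i\psi_i^\top g$. By Lemma A.1 and Gaussian concentration, $w/2\le\widehat w\le2w$ except with probability $e^{-L}$. Let $\rho=\min(1,64/\widehat w)$, with $\rho=1$ if $\widehat w=0$. When the estimate is accurate, $\rho w\le128$, and $\rho<1$ implies $\rho w\ge32$.

Let $K=C\sqrt L$ with $C$ large, and let $K'=K(e^{\alpha/2}+1)/(e^{\alpha/2}-1)$. For each of the two numbers $s=\min(\rho v,K)$ and $s=\rho r_{a(t)}(t)$, the user independently reports $\pm K'$ with probabilities $(1\pm s/K')/2$. This is the standard unbiased one-bit mechanism (Duchi et al., 2018). Each report has likelihood ratio at most $e^{\alpha/2}$, so the pair is $\alpha$-locally private. The learner runs Algorithm 1 on these reports, with $R=2K'\le C\sqrt L/\alpha$.

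For the regret bound, we may again assume $T\ge d^3L^6$. Couple the protocol with a copy in which the user reports $\rho v$ exactly whenever $\rho v>K$. Since $\rho$ does not depend on the current $(g,\gamma)$, this copy is Algorithm 1 for the admissible contexts $\rho x(t)$, with $R$-noise reports. The conclusions of Theorems 4.3 and 4.4 hold for it simultaneously with probability at least $1-\delta$.

If $\|e\|\le1/20$ and $\widehat w$ is accurate, Lemma A.1 bounds the conditional probability of $\rho v>K$ by $e^{-L}$. So, outside an additional event of probability $2Te^{-L}\le\delta$, all estimates are accurate and the two protocols coincide.

In rounds with $\rho=1$, the original and rescaled regrets agree. In rounds with $\rho<1$, Proposition 4.2 gives $h(t)\ge4$ for the rescaled problem. There are thus at most $CdL/\beta$ such rounds, and each costs at most 2. Substituting $R$ proves the bound. $\square$

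### A.6. Proof of Theorem 4.6

Write $x(t)=z(t)/\sqrt{d_x}$, $\mu_i=u_i/\sqrt N$ and $\lambda=(Nd_x)^{-1/2}$. Then $z(t)$ is standard normal, and arm $i$ has mean reward $\lambda u_i^\top z(t)$. Let $\mathcal W=\operatorname{span}(u_1,\dots,u_{N-1})$. Observing $y(t)$ is equivalent to observing $P(t)z(t)$, where $P(t)$ projects onto the row space of $A(t)$.

**Lemma A.3.** *Given the previous rounds and $P(t)=P$, the expected regret of round $t$ is at least $c_N\lambda\|P_{\mathcal W}(I-P)\|^2$.*

*Proof.* Let $s=\|P_{\mathcal W}(I-P)\|$, and assume $s>0$. Choose a unit vector $b$ with $Pb=0$ and $\|P_{\mathcal W}b\|=s$. Decompose $z=z'+\zeta b/2$, where $z'\sim\mathcal N(0,I-bb^\top/4)$ and $\zeta\sim\mathcal N(0,1)$ are independent. The observation $Pz=Pz'$ does not involve $\zeta$.

Put $Z=(u_i^\top z')_{i<N}$, $p=(u_i^\top b)_{i<N}$ and $F(Z)=\max(Z_1,\dots,Z_{N-1},0)$. The learner's expected reward is at most $\lambda\,\mathbb EF(Z)$. By symmetry of $\zeta$, its expected regret is at least

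$$\frac\lambda2\,\mathbb E\big[F(Z+\zeta p/2)+F(Z-\zeta p/2)-2F(Z)\big].$$

The integrand is nonnegative by convexity. Choose $i$ with $p_i^2\ge s^2/(N-1)$, and consider the event

$$1\le\zeta\le2,\qquad |Z_i|\le|p_i|/4,\qquad Z_j\in[-2,-1]\ \text{ for } j\ne i.$$

On it, the integrand equals $\zeta|p_i|/2-|Z_i|\ge|p_i|/4$. The covariance of $Z$ lies between $3I/4$ and $I$, so the event has probability at least $c_N|p_i|$. $\square$

**Part 1.** If $P$ has rank at most $N-2$, its kernel contains a nonzero vector of $\mathcal W$. Then $\|P_{\mathcal W}(I-P)\|=1$, and Lemma A.3 gives the claim.

**Part 2, lower bound.** We use a hypercube argument of the kind in Shamir (2013). We may assume that $P(t)$ has rank exactly $N-1$, since additional measurements can be ignored.

Let $n=d_x-N+1$, and fix an orthonormal basis $b_1,\dots,b_{N-1},f_1,\dots,f_n$. Set $\Delta^2=1/(10\lambda\sqrt T)$. The condition on $T$ gives $n\Delta^2\le1/2$. For $\sigma\in\{\pm1\}^n$, define

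$$u_1=\sqrt{1-n\Delta^2}\,b_1+\Delta\sum_j\sigma_jf_j,\qquad u_i=b_i\quad(2\le i<N).$$

Let $P_\sigma$ project onto their span. Let $D$ be the average over $\sigma$ of $\mathbb E_\sigma\sum_t\|P(t)-P_\sigma\|_F^2$. Projections of equal rank satisfy $\|P-P_\sigma\|_F^2=2\|P_\sigma(I-P)\|_F^2$. Hence Lemma A.3 bounds the average regret from below by $c_N\lambda D$.

Let $\bar{\mathcal K}$ be the average, over $\sigma$ and $j$, of the Kullback–Leibler divergence between the laws of the learner's history under $\sigma$ and under $\sigma$ with coordinate $j$ flipped. Estimate $\sigma_j$ by the sign of $f_j^\top P(t)b_1$. Since $f_j^\top P_\sigma b_1=\sigma_j\Delta\sqrt{1-n\Delta^2}$, each wrong sign contributes at least $\Delta^2/2$ to $\|P(t)-P_\sigma\|_F^2$. The two-point testing bound, with the inequalities of Pinsker and Jensen, gives

$$D\ge\frac{nT\Delta^2}{4}\Big(1-\sqrt{\bar{\mathcal K}/2}\Big). \tag{16}$$

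Only rewards of arm 1 have a conditional law that depends on $\sigma$. Given $Pz$, that law is

$$\mathcal N\big(\lambda u_1^\top Pz,\ 1+\lambda^2(1-\|Pu_1\|^2)\big).$$

Flipping $\sigma_j$ changes the mean by $2\lambda\Delta|f_j^\top Pz|$ and the variance by at most $4\lambda^2\Delta\|Pf_j\|$. For Gaussians with variances in $[1,2]$, the divergence is at most half the sum of the squares of these changes. Its expectation over $z$ is therefore at most $10\lambda^2\Delta^2\|Pf_j\|^2$. Also,

$$\sum_j\|Pf_j\|^2\le2\|P-P_\sigma\|_F^2+2n\Delta^2 .$$

The chain rule now gives $\bar{\mathcal K}\le20\lambda^2\Delta^2(D/n+T\Delta^2)$.

If $D\le nT\Delta^2$, then $\bar{\mathcal K}\le0.4$, and (16) gives $D\ge nT\Delta^2/8$. This last inequality thus holds in all cases. The average regret is at least $c_Nn\sqrt T/80$, as required.

**Part 2, upper bound.** Take $K=C\sqrt{\log T}$, so that $\max_t\|x(t)\|\le K$ except with probability $T^{-2}$. Divide measurements and rewards by $K$, and run Algorithm 1 with $d=Nd_x$, $R=1$ and $\delta=T^{-2}$.

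Couple this run with one in which contexts of norm above $K$ are replaced by zero. Theorem 4.4 applies to the second run, and gives the stated bound for the first outside an event of probability $2T^{-2}$. Since $\mathrm{Regret}(T)\le2\sum_t\|x(t)\|$, Cauchy–Schwarz shows that this event contributes $\mathcal O(1)$ to the expectation.

**Part 3.** Here constants may depend on $N$ and $d_x$. Use epochs $k=0,1,\dots$ of lengths $n_k=2^k\lceil\log^2T\rceil$.

- In epoch 0, select arms uniformly at random and let $\mathcal U=\{0\}$.
- In later epochs, let $\mathcal U$ be an $(N-1)$-dimensional subspace containing all $\widehat\mu_i-\widehat\mu_N$, where the estimates come from the preceding epoch. Measure $P_{\mathcal U}x$ and select $\arg\max_i\widehat\mu_i^\top x$.

In every round, also measure $f^\top x$, where $f$ is drawn uniformly from an orthonormal basis of $\mathcal U^\perp$. Given $x$ and the selected arm, the vector

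$$\widehat x=P_{\mathcal U}x+\dim(\mathcal U^\perp)\,(f^\top x)f$$

has mean $x$. The learner can compute $\Sigma_i=\mathbb E[xx^\top\mathbf 1\{a=i\}]$ for the current selection rule. At the end of epoch $k$, it sets

$$\widehat\mu_i=\Sigma_i^{+}\,\frac1{n_k}\sum_{t\in\text{epoch }k}\mathbf 1\{a(t)=i\}\,r_i(t)\,\widehat x(t),$$

where $\Sigma_i^+$ is the pseudoinverse.

Every parameter in $\mathcal M$ consists of the vertices of a simplex, so each arm is optimal on a nonempty open cone. By continuity and compactness, there is $\rho_0>0$ such that $\Sigma_i\succeq\rho_0I$ in epoch 0 and in every epoch whose initial estimate is within $\rho_0$ of $\mu_*$.

In such an epoch, the new estimate is conditionally an unbiased average of $n_k$ independent, uniformly sub-exponential vectors. Its mean squared error is at most $C/n_k$. By Bernstein's inequality, its error exceeds $\rho_0$ with probability at most $Ce^{-n_k/C}$. These probabilities sum to $\mathcal O(1/T)$, so failures contribute $\mathcal O(1)$ expected regret.

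Finally, let $\nu=\mu_i-\mu_j$, let $\widehat\nu$ be its estimate, and let $\theta$ be the angle between them. For $\rho_0$ small and $\|\widehat\mu-\mu_*\|\le\rho_0$,

$$\mathbb E\big[|\nu^\top x|\,\mathbf 1\{(\nu^\top x)(\widehat\nu^\top x)\le0\}\big]=\frac{\|\nu\|(1-\cos\theta)}{\sqrt{2\pi d_x}}\le C\|\widehat\mu-\mu_*\|^2 .$$

Summing over pairs of arms bounds the expected regret of a round. Each epoch $k\ge1$ therefore costs at most $Cn_k/n_{k-1}=2C$. There are $\mathcal O(\log T)$ such epochs, and epoch 0 costs $\mathcal O(\log^2T)$. $\square$
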